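# Decentralized Multi-Agent Reinforcement Learning with Analytic Policies Converges Almost Surely to a Single Optimal Policy at Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cooperative multi-agent reinforcement learning (MARL) in which each agent sees its own reward and communicates over a random time-varying network. Zhang, Yang, Liu, Zhang and Başar (2018) proposed decentralized actor-critic algorithms for this problem. Their main theorem asserts almost sure convergence, with no rate, to equilibria of a differential equation biased by the critic's approximation error.

For analytic policy classes, which include Boltzmann policies and tanh networks, we give a decentralized algorithm whose parameter converges almost surely to a single global maximizer of the true return. After $t$ steps of one trajectory, the stationarity residual of its output is $\widetilde O(t^{-1/2})$, the optimality gap is $\widetilde O(t^{-1/(2\alpha)})$, and the distance to the limit is $\widetilde O(t^{-(1-\alpha)/(2\alpha)})$. Here $\alpha<1$ is a Łojasiewicz exponent, which always exists and is unknown to the agents. A minimax lower bound matches all three exponents. The local part of the algorithm finds an $\epsilon$-stationary policy in $\widetilde O(\epsilon^{-2})$ steps for each fixed analytic class, uniformly over MDPs with a given mixing time. We assume neither gradient domination nor an accurate value function.

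## 1 Introduction

In reinforcement learning, an agent improves its behavior by interacting with an unknown Markov decision process (MDP). In the cooperative multi-agent version, several agents act on one environment, receive different rewards, and aim to maximize the average of their long-term returns. Without a central controller, information about this average must travel through a communication network.

Zhang et al. (2018) formulated this problem with function approximation and proposed two consensus-based actor-critic algorithms. Their Theorems 4.7 and 4.11 leave three gaps. The limit need not be stationary for the return, because the critic is approximate. A stationary policy need not be optimal, because the return is not concave. Finally, no rate is given.

We close these gaps with new algorithms for the same problem. Each agent tracks its own block of the policy gradient, and moves only when the estimate clearly exceeds its error. Tracking to accuracy $\epsilon$ costs $\widetilde O(\epsilon^{-2})$ samples *per unit of distance travelled*. The parameter follows an ascent path, and such paths have bounded length when the return is analytic. Once a path is near the top level, its optimality gap is far smaller than the margin needed to accept a random restart. Rare restarts therefore give global optimality without disturbing convergence or its rate.

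**Main Contribution.** First, we prove almost sure convergence to a single globally optimal parameter, with rates that adapt to the unknown exponent $\alpha$ and hold after a random time with finite moments of all orders (Theorem 4.4). Second, we prove a finite-time stationarity bound with no approximation error and no dependence on the number of states (Theorem 4.2 and Proposition 4.3). Third, we prove a matching lower bound (Theorem 4.5).

Compared with Zhang et al. (2018), we allow infinite state spaces and do not require joint actions to be observed. In exchange, we need smoother policies and convex semialgebraic parameter sets. The agents must also know their number, and their messages include sampled rewards.

**Related Work.** We measure stationarity by the gradient norm, not its square. Finite-time analyses of decentralized actor-critic give $\widetilde O(\epsilon^{-4})$ samples, up to a critic approximation error (Z. Chen et al., 2022; Hairi et al., 2022; Luo and Li, 2022). Y. Zhang et al. (2026) exhibit suboptimal local maxima for product policies, and obtain global guarantees under strong entropy regularization. Decentralized variance reduction gives $O(\epsilon^{-3})$ trajectories (Jiang et al., 2022; J. Chen et al., 2022). That exponent is optimal in dimension-free oracle models (Arjevani et al., 2023; Paczolay et al., 2026). Our faster rate uses analyticity and has constants that depend on the policy class. We do not improve the dependence on the number of agents.

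Variance reduction is known to give faster rates under a *global* gradient domination inequality (Fatkhullin et al., 2022, 2023; Cesani et al., 2026), which rules out poor local maxima by assumption. For analytic objectives, Tadić (2015) proves that stochastic gradient and actor-critic methods converge to a single stationary point, with rates. Under gradient domination with exponent $\alpha$, Weissmann et al. (2024) obtain almost sure gaps of order nearly $t^{-1/(4\alpha-1)}$. Our exponent $1/(2\alpha)$ is larger for every $\alpha>1/2$.

Several ingredients are borrowed. Our critic is a decentralized form of Hessian-aided recursive momentum (Shen et al., 2019; Cutkosky and Orabona, 2019; Fatkhullin et al., 2023), used with short steps as in Fang et al. (2018). Length bounds for ascent paths go back to Łojasiewicz and Kurdyka (1998); see Absil et al. (2005) and Josz (2023) for discrete versions. Our uniform bound adapts the quantitative Sard theorem of Yomdin (1983), which Tadić and Doucet (2017) used to study biased gradient search. Random restarts are classical (Solis and Wets, 1981).

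**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $|x|=\max_i\|x^i\|$ for $x=(x^1,\dots,x^N)$. Let $\operatorname{osc}f=\sup f-\inf f$. The letter $K$ denotes constants, varying between occurrences, that are polynomial in the quantities $N,G,\tau,(1-\rho)^{-1}$ introduced below.

**Roadmap.** The model is in §2 and the algorithms are in §3. The results are stated in §4 and proved in §5. Appendix A bounds the length of ascent paths, and Appendix B states the outside results that we use.

## 2 Background

### 2.1 Networked Multi-Agent MDP

There are $N$ agents and a measurable state space $\mathcal S$. At time $t$, agent $i$ draws $a_t^i$ from a finite set according to $\pi^i_{\theta^i}(s_t,\cdot)$, independently of the others. The joint policy is $\pi_\theta=\prod_i\pi^i_{\theta^i}$. Given the history and the joint action $a_t$, the next state has law $P(\cdot\mid s_t,a_t)$, and agent $i$ receives $r^i_{t+1}\in[0,1]$ with mean $R^i(s_t,a_t)$. A bar denotes the average over agents.

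Each $\Theta^i\subset\mathbb R^{m_i}$ is compact, convex and semialgebraic with nonempty interior, for example a box or a ball. Put $\Theta=\prod_i\Theta^i$ and $m=\sum_im_i$. The goal is to maximize
$$J(\theta)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E_\theta\,\bar r_t,\qquad J^*=\max_\Theta J .$$
Let $P^\theta$ be the state transition operator under $\pi_\theta$.

**Assumption 2.1.** There is an integer $\tau$ such that $\operatorname{osc}((P^\theta)^\tau f)\le\frac12\operatorname{osc}f$ for all $\theta\in\Theta$ and all bounded measurable $f$.

This follows from Assumption 2.2 of Zhang et al. (2018). There the finite matrices $P^\theta$ have a common primitive support, and their positive entries are bounded below.

**Assumption 2.2.** For some $k\in\{3,4,\dots,\infty\}$ and $G\ge1$, the policies are positive and $C^k$ in the parameter, and
$$\|\nabla^j_{\theta^i}\log\pi^i_{\theta^i}(s,a^i)\|\le (j-1)!\,G^j$$
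for all integers $1\le j\le k$ and all $i,s,a^i,\theta^i$. We call the class *analytic* if $k=\infty$.

For finite $\mathcal S$, every positive policy that is real analytic near $\Theta^i$ qualifies. So do softmax policies computed by a linear map or a tanh network from bounded inputs.

### 2.2 Stationarity and Ascent Paths

Let $\mathrm{Nor}^i(\theta^i)$ be the normal cone of $\Theta^i$, and $\mathrm{Nor}(\theta)$ the product of these cones. The *residual* is
$$\operatorname{res}(\theta)=\max_i\operatorname{dist}\big(\nabla_{\theta^i}J(\theta),\mathrm{Nor}^i(\theta^i)\big).$$
It equals $|\nabla J|$ in the interior of $\Theta$. It is lower semicontinuous, since the normal cone has a closed graph. We call $\theta$ *$\epsilon$-stationary* if $\operatorname{res}(\theta)\le\epsilon$.

**Definition 2.3.** Let $0<\epsilon\le1$. A move $\theta\to\theta'$ in $\Theta$ is an *$\epsilon$-ascent step* if
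$$|\theta'-\theta|\le\epsilon/3,\qquad J(\theta')-J(\theta)\ge\tfrac13\max\{\operatorname{res}(\theta'),\epsilon\}\,|\theta'-\theta| .\tag{2.1}$$
Let $\Lambda(\epsilon)$ be the supremum of $\sum_n|\theta_{n+1}-\theta_n|$ over finite sequences of consecutive $\epsilon$-ascent steps.

## 3 Multi-Agent Actor-Critic with a Gradient Critic

We first express the gradient and Hessian of $J$ through a short piece of trajectory. Let $J_H(\theta,s)=\mathbb E_\theta[\bar r_H\mid s_0=s]$ and $\psi^i_l=\nabla\log\pi^i_{\theta^i}(s_l,a^i_l)$. For $d=(d^1,\dots,d^N)$, put
$$Z^i=\sum_{l<H}\psi^i_l,\qquad W^i(d)=\sum_{l<H}\nabla^2\log\pi^i_{\theta^i}(s_l,a^i_l)\,d^i .$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\nabla_{\theta^i}J_H=\mathbb E[\bar r_HZ^i],\qquad(\nabla^2J_H\,d)^i=\mathbb E\Big[\bar r_H\Big(Z^i\sum_{j}\langle Z^j,d^j\rangle+W^i(d)\Big)\Big].\tag{3.1}$$
*Put $B=NG$, $\chi=2^{-1/(2\tau)}$ and $L=208B\tau^2$. Then $J$ is $C^k$ on $\Theta$, and for integers $j\le k$,*
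$$\|\nabla^j(J-J_H)\|\le12\tau\,j!\,(16B\tau)^j\chi^{H-1}\quad(j\ge0),\qquad\|\nabla^jJ\|\le j!\,L^j\quad(j\ge1).\tag{3.2}$$

*Proof.* Differentiating the trajectory likelihood $\prod_{l<H}\pi_\theta(s_l,a_l)$ once and twice gives (3.1).

For (3.2), fix a unit vector $u$, and let $[F]_j$ be the $j$th Taylor coefficient of $x\mapsto F(\theta+xu)$. It suffices to bound these coefficients, because a symmetric multilinear form attains its Euclidean operator norm on the diagonal. The series of $\log\pi_{\theta+xu}-\log\pi_\theta$ is dominated coefficientwise by $-N\log(1-Gx)$. Hence $[\pi_\theta]_j$ is at most $\binom{N+j-1}{j}G^j\pi_\theta\le B^j\pi_\theta$ in absolute value.

For $j\ge1$ we have $\sum_a[\pi_\theta]_j=0$, so $\|[P^\theta]_jf\|_\infty\le\frac12B^j\operatorname{osc}f$. Similarly, $r_\theta(s)=\sum_a\pi_\theta(s,a)\bar R(s,a)$ satisfies $\operatorname{osc}[r_\theta]_j\le B^j$ for $j\ge0$.

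The coefficient $[(P^\theta)^nr_\theta]_j$ is a sum of $\binom{n+j}{j}$ products. In each product, the undifferentiated factors $P^\theta$ form at most $j+1$ runs of total length at least $n-j$. A run of length $l$ multiplies the oscillation by at most $2\chi^{2l}$. Therefore
$$\operatorname{osc}[(P^\theta)^nr_\theta]_j\le2(4B)^j\tbinom{n+j}{j}\chi^{2n}.$$
Since $J_{n+2}-J_{n+1}=(P^\theta-I)(P^\theta)^nr_\theta$, the product rule gives
$$\|[J_{n+2}-J_{n+1}]_j\|_\infty\le\sum_{l=0}^jB^l\operatorname{osc}[(P^\theta)^nr_\theta]_{j-l}\le3(4B)^j\tbinom{n+j}{j}\chi^{2n}.$$
The sum over $n\ge H-1$ is at most $3(4B)^j\chi^{H-1}(1-\chi)^{-j-1}$, and $1-\chi\ge1/(4\tau)$. Thus $J_H$ and its derivatives converge uniformly, the limit of $J_H$ is $J$, and the first bound holds. Taking $H=1$ gives the second. $\square$

By (3.1), an agent needs only two numbers from the team: the average reward and the average of $\langle Z^j,d^j\rangle$.

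### 3.1 Algorithms

At each environment step the network supplies a weight matrix $C_t=[c_t(i,j)]$. Agent $i$ hears agent $j$ when $c_t(i,j)>0$. We use two operations. Each lasts $H$ steps, during which the agents keep playing.

- **Gossip.** Starting with one number $z^i$ per agent, repeat $z\leftarrow C_tz$.
- **Flood.** Some agents start with a flag. An agent keeps its flag, and acquires one on hearing a flagged agent. The flood *succeeds* if all agents or none end with a flag.

The critic $v^i$ below estimates $\nabla_{\theta^i}J$. A learned value predictor is optional. It enters only through baselines $b^i_l\in[0,1]$, which may be any numbers chosen before $a_l$.

---

**Algorithm 1** Networked thresholded ascent

**Input:** $\theta_1\in\Theta$, tolerance $\epsilon\in(0,1]$, integers $H$ and $M\le\bar n$. Set $d_0=v_0=0$ and $\beta_n=1/\min\{n,M\}$.

**For** blocks $n=1,\dots,\bar n$, each of $4H$ steps played with $\theta_n$, every agent $i$ does the following.

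1. Over $H$ steps, accumulate $Z^i$, $W^i=W^i(d_{n-1})$ and $U^i=\sum_lb^i_l\psi^i_l$.
2. Gossip the last reward received in step 1, obtaining $y^i$.
3. Gossip $\langle Z^i,d^i_{n-1}\rangle$, obtaining $x^i$.
4. **Critic step:** with $g^i_n=y^iZ^i-U^i$ and $D^i_n=y^i(Nx^iZ^i+W^i)$, set
$$v^i_n=(1-\beta_n)(v^i_{n-1}+D^i_n)+\beta_ng^i_n .\tag{3.3}$$
5. **Actor step:** if $n<M$ or the agent has halted, set $d^i_n=0$. Otherwise choose
$$d^i_n\in\arg\max\big\{\langle v^i_n,d\rangle-\tfrac{2\epsilon}3\|d\|:\ \theta^i_n+d\in\Theta^i,\ \|d\|\le1/M\big\}.\tag{3.4}$$
6. Start a new flood, with a flag if $n<M$ or $\|d^i_n\|=1/M$. Then set $\theta^i_{n+1}=\theta^i_n+d^i_n$. An agent left without a flag **halts**: it keeps taking part, but its parameter is final.

---

Away from the boundary, (3.4) moves a distance $1/M$ along $v^i_n$ if $\|v^i_n\|>2\epsilon/3$, and stays put if $\|v^i_n\|<2\epsilon/3$. The two gossips run one after the other so that the product $y^ix^i$ is nearly unbiased. The next algorithm needs no problem-dependent tuning.

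---

**Algorithm 2** Networked ascent with probes

**For** epochs $j=1,2,\dots$, with $H=j^2$:

1. **Probe** $j^2$ times, as follows. Each agent draws $\vartheta^i$ uniformly from $\Theta^i$. The team repeats $j^4$ times: play $\vartheta$ for $H$ steps and gossip the last rewards. Agent $i$ averages its outputs to get $\widehat J^i(\vartheta)$. The current parameter $\theta$ is evaluated in the same way. Agent $i$ takes a flag if $\widehat J^i(\vartheta)-\widehat J^i(\theta)\le1/j$. After a flood, an unflagged agent replaces $\theta^i$ by $\vartheta^i$.
2. Run all blocks of Algorithm 1 from $\theta$, with $M=4^j$, $\bar n=j4^j$ and $\epsilon=\epsilon_j:=\min\{1,j^52^{-j}\}$. Continue from its output $\theta^{(j)}$.

---

Both algorithms run online on one trajectory. Agent $i$ stores $O(m_i)$ numbers, apart from any baseline, and broadcasts at most one scalar per step. It uses the state only to evaluate its own policy.

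## 4 Theoretical Results

Assumptions 2.1, 2.2 and the following one are in force throughout.

**Assumption 4.1.** Each $C_t$ is nonnegative with $C_t\mathbf 1=\mathbf 1$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/N$. For some $\rho<1$, conditionally on everything generated before $C_t$,
$$\mathbf 1^\top\mathbb E[C_t]=\mathbf 1^\top,\qquad\|\mathbb E[C_t^\top\Pi C_t]\|\le\rho .$$

These are the network conditions of Zhang et al. (2018, Assumption 4.3), in the conditional and uniform form in which their proofs use them. Define
$$q=\frac{1-\sqrt\rho}{2N},\qquad\zeta=\max\{\chi,(1-q)^{1/N}\}.$$
Then $\sqrt\rho\le\zeta<1$ and $(1-\zeta)^{-1}\le K$.

### 4.1 Convergence of Algorithm 1

**Theorem 4.2.** *There is a constant $K_0$, polynomial in $N,G,\tau,(1-\rho)^{-1}$, with the following property. Let $\delta\in(0,1)$ and suppose that*
$$\zeta^H\le\frac{\delta}{2N\bar n},\qquad K_0H^2\sqrt{\frac{\log(2N\bar n/\delta)}{M}}\le\epsilon,\qquad\bar n\ge(1+\Lambda(\epsilon))M.\tag{4.1}$$
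*Then, from any initial state and parameter, the following holds with probability at least $1-2\delta$. Every update is an $\epsilon$-ascent step, all agents halt in the same block $n\le(1+\Lambda(\epsilon))M$, and the output is $\epsilon$-stationary.*

**Proposition 4.3.** *There are $\nu=\nu(\Theta)$ and $K_\Theta=K_\Theta(\Theta,N,G,\tau)$ such that, for all $\epsilon\in(0,1]$:*

*(i) $\Lambda(\epsilon)\le3/\epsilon$.*

*(ii) If $k<\infty$, then $\Lambda(\epsilon)\le K_\Theta\,k^\nu\epsilon^{-m/(k-1)}\log(e/\epsilon)$.*

*(iii) If $k=\infty$, then $\Lambda(\epsilon)\le K_\Theta\log^{\nu+1}(e/\epsilon)$.*

*(iv) If $k=\infty$, then $\Lambda_J:=\sup_\epsilon\Lambda(\epsilon)<\infty$.*

By (i), the choice $\bar n=\lceil4M/\epsilon\rceil$ is always valid, so the agents need not know $\Lambda$. Take $H=\lceil(1-\zeta)^{-1}\log(2N\bar n/\delta)\rceil$ and the least $M$ satisfying (4.1). The number of samples and communication rounds before halting is then at most
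$$K\,(1+\Lambda(\epsilon))\,\epsilon^{-2}\log^6\!\big(K/(\epsilon\delta)\big).\tag{4.2}$$
This is $\widetilde O(\epsilon^{-3})$ with no dependence on the dimension. For a fixed analytic class it is also $\widetilde O(\epsilon^{-2})$, uniformly over all MDPs with mixing time $\tau$. The constants $K_\Theta$ and $\nu$ may grow rapidly with $m$.

### 4.2 Convergence of Algorithm 2

For an analytic class, Lemma A.1 provides $c,\eta>0$ and $\alpha\in[1/2,1)$ such that
$$\operatorname{res}(\theta)\ge c\,(J^*-J(\theta))^\alpha\quad\text{whenever }J(\theta)\ge J^*-\eta .\tag{4.3}$$
Thus (4.3) is not an extra assumption. It allows suboptimal local maxima, degenerate saddles and non-isolated maximizers.

Let $\theta(t)$ be the current parameter of Algorithm 2 at environment step $t$. It is the parameter played at all but $O(\log^9t)$ of the first $t$ steps. Let $\hat\theta(t)$ be the output of the last completed epoch, and put $\epsilon(t)=t^{-1/2}\log^7t$.

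**Theorem 4.4.** *Let the policy class be analytic, and let $c,\eta,\alpha$ be any constants as in (4.3). Then $\theta(t)$ converges almost surely to a point $\theta^*$ with $J(\theta^*)=J^*$. There is a random time $T_0$, with finite moments of all orders, such that for all $t>T_0$,*
$$\operatorname{res}(\hat\theta(t))\le\epsilon(t),\qquad J^*-J(\theta(t))\le\Big(\frac{\epsilon(t)}c\Big)^{1/\alpha},\qquad|\theta(t)-\theta^*|\le\frac{1+3/c}{1-\alpha}\Big(\frac{\epsilon(t)}c\Big)^{(1-\alpha)/\alpha}.$$
*Moreover, $t^{-1}\sum_{t'\le t}\operatorname{res}(\theta(t'))=O(\epsilon(t))$ almost surely.*

The three displayed rates therefore also hold in expectation. Summing the gaps of the policies played up to time $T$ gives an expected total of $\widetilde O(T^{1-1/(2\alpha)})$. This is $o(\sqrt T)$ on every instance, and polylogarithmic when $\alpha=1/2$.

Our tail bound for $T_0$ depends only on $N,G,\tau,\rho,c,\eta,\alpha,\Lambda_J$ and the relative volume of $\{J>J^*-\eta/2\}$. That volume can be tiny, so the theorem does not assert efficient global optimization in high dimension.

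### 4.3 Optimality of the Rates

**Theorem 4.5.** *Let $p\ge2$ be even and $\alpha=1-1/p$. There are an analytic policy class and a family of MDPs, with one agent, one state and four actions, such that each member has a unique maximizer $\theta^*$ and satisfies (4.3) on all of $\Theta$ with $c=1/16$. For every $T$ and every algorithm that outputs $\hat\theta\in\Theta$ after $T$ steps, some member satisfies, with probability at least $1/3$,*
$$\operatorname{res}(\hat\theta)\ge2^{-10}T^{-1/2},\qquad J^*-J(\hat\theta)\ge2^{-10}T^{-1/(2\alpha)},\qquad|\hat\theta-\theta^*|\ge2^{-10}T^{-(1-\alpha)/(2\alpha)}.$$

On this family one may take $\eta=4$, and Lemma A.2 bounds $\Lambda_J$ in terms of $\alpha$ alone. Theorem 4.4 therefore holds uniformly over the family. Up to logarithms, its rates are minimax optimal for $\alpha=1/2,3/4,5/6,\dots$, and the power $\epsilon^{-2}$ in (4.2) cannot be improved.

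## 5 Proofs of the Main Results

Proposition 4.3 is deterministic and is proved in Appendix A.

### 5.1 Proof of Theorem 4.2

**Lemma 5.1.** *Condition on the history at the start of the operation. The output $z'$ of a gossip with input $z$ lies coordinatewise in $[\min_iz^i,\max_iz^i]$, and*
$$\|\mathbb Ez'-\bar z\mathbf 1\|\le\sqrt N\zeta^H\|z\|_\infty .$$
*A flood fails with probability at most $2N\zeta^H$.*

*Proof.* Row stochasticity gives the range. During gossip, $\mathbf 1^\top z$ is a martingale. Since $\Pi C_tz=\Pi C_t\Pi z$, each round multiplies $\mathbb E\|\Pi z\|^2$ by at most $\rho$. These two facts give the bound on the mean.

Let $u$ be the indicator of a nonempty proper set of flagged agents, and let $\bar C$ be the conditional mean of $C_t$. This matrix is doubly stochastic, and $\|\Pi\bar C\|\le\sqrt\rho$ by Jensen's inequality. Hence
$$(\mathbf 1-u)^\top\bar Cu=(\Pi u)^\top(I-\bar C)\Pi u\ge(1-\sqrt\rho)\|\Pi u\|^2\ge(1-\sqrt\rho)/2 .$$
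Since $(\mathbf 1-u)^\top C_tu\le N$, the flagged set grows with conditional probability at least $q$. Split the rounds into $N$ groups of $\lfloor H/N\rfloor$. If the flood fails, the set is nonempty, proper and unchanged throughout some group. This has probability at most $N(1-q)^{\lfloor H/N\rfloor}\le2N\zeta^H$. $\square$

**Step 1.** We show that, with probability at least $1-\delta$,
$$|v_n-\nabla J(\theta)|\le\epsilon/3\quad\text{for all }M\le n\le\bar n\text{ and all }\theta\in\Theta\text{ with }|\theta-\theta_n|\le1/M.\tag{5.1}$$
The only property of the actor used here is $|d_n|\le1/M$, which always holds.

Put $\theta_0=\theta_1$ and $e_n=v_n-\nabla J(\theta_n)$. Then (3.3) gives $e_n=(1-\beta_n)e_{n-1}+\beta_n\xi_n$, where
$$\xi_n=g_n-\nabla J(\theta_n)+\frac{1-\beta_n}{\beta_n}\big[D_n-\nabla J(\theta_n)+\nabla J(\theta_{n-1})\big].$$
We have $y^i\in[0,1]$, $\|Z^i\|\le GH$, $\|g^i_n\|\le GH$, $\|W^i\|\le G^2H/M$ and $\|x\|_\infty\le GH/M$. Also $(1-\beta_n)/\beta_n\le M$. With (3.2), this gives $|\xi_n|\le KH^2$.

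Let $\mathcal F_n$ be the history at the start of block $n$. Each score has conditional mean zero, so $\mathbb E[U^i\mid\mathcal F_n]=0$. Apply Lemma 5.1 to the second gossip and then to the first. Conditionally on the end of step 1 of the block, $y^i$ has mean $\bar r_H$ up to an error $K\zeta^H$. Likewise, $Ny^ix^i$ has mean $\bar r_H\sum_j\langle Z^j,d^j_{n-1}\rangle$ up to an error $KH\zeta^H/M$. Theorem 3.1 now gives
$$|\mathbb E[g_n\mid\mathcal F_n]-\nabla J(\theta_n)|\le KH\zeta^H,\qquad|\mathbb E[D_n\mid\mathcal F_n]-\nabla^2J(\theta_n)d_{n-1}|\le KH^2\zeta^H/M.$$
By the bound on $\nabla^3J$, the vector $\nabla^2J(\theta_n)d_{n-1}$ is within $K/M^2$ of $\nabla J(\theta_n)-\nabla J(\theta_{n-1})$. Since (4.1) implies $\zeta^H\le1/M$, we obtain $|\mathbb E[\xi_n\mid\mathcal F_n]|\le KH^2/M$.

Because $\beta_1=1$, we can write $e_n=\sum_{l\le n}w_{n,l}\xi_l$ with deterministic nonnegative weights summing to one. For $n\ge M$ each weight is at most $1/M$, so $\sum_lw_{n,l}^2\le1/M$. Apply Theorem B.1 to $\sum_lw_{n,l}(\xi^i_l-\mathbb E[\xi^i_l\mid\mathcal F_l])$, and take a union bound over $i$ and $n$. With probability at least $1-\delta$,
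$$|e_n|\le KH^2\sqrt{\log(2N\bar n/\delta)/M}\qquad(M\le n\le\bar n).$$
The gradient changes by at most $K/M$ over a distance $1/M$. A large enough $K_0$ therefore gives (5.1), and also $1/M\le\epsilon/3$.

**Step 2.** By Lemma 5.1 and (4.1), all floods succeed with probability at least $1-\delta$. Assume this and (5.1). All agents then halt together, if at all. Consider a block $n\ge M$ that starts before they have halted, and write $d=d_n$.

The optimality condition for the concave program (3.4) gives a number $\kappa^i\ge2\epsilon/3$ and a subgradient $u^i$ of $\|\cdot\|$ at $d^i$ such that
$$v^i_n-\kappa^iu^i\in\mathrm{Nor}^i(\theta^i_{n+1}),\qquad\kappa^i=2\epsilon/3\ \text{ unless }\ \|d^i\|=1/M .\tag{5.2}$$
Here $\kappa^i-2\epsilon/3$ is the multiplier of the ball constraint. It exists because the two constraint sets have a common interior point.

Put $\kappa=\max_i\kappa^i$. By (5.1) and (5.2),
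$$\max\{\operatorname{res}(\theta_{n+1}),\epsilon\}\le\kappa+\epsilon/3\le3\kappa/2 .\tag{5.3}$$
Testing the normal vector in (5.2) against $\theta^i_n-\theta^i_{n+1}$ gives $\langle v^i_n,d^i\rangle\ge\kappa^i\|d^i\|$. Integrating $\nabla J$ along the step and using (5.1),
$$J(\theta_{n+1})-J(\theta_n)\ge\sum_i(\kappa^i-\epsilon/3)\|d^i\|\ge\tfrac12\sum_i\kappa^i\|d^i\|\ge\tfrac12\kappa|d| .$$
For the last inequality, either all $\kappa^i$ equal $2\epsilon/3$, or an agent attaining $\kappa$ has $\|d^i\|=1/M=|d|$. Together with (5.3), this proves (2.1).

Every block $n\ge M$ preceding the halting block has $|d_n|=1/M$. By the definition of $\Lambda$, there are at most $M\Lambda(\epsilon)$ such blocks. The agents therefore halt by block $(1+\Lambda(\epsilon))M\le\bar n$. In the halting block $\kappa=2\epsilon/3$, so (5.3) shows that the output is $\epsilon$-stationary. $\square$

### 5.2 Proof of Theorem 4.4

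**Step 1.** Call epoch $j$ *good* if the conclusion of Theorem 4.2 holds in it, all floods in its probes succeed, and all its estimates $\widehat J^i$ have error at most $1/(4j)$.

Take $\delta=\exp(-j^{3/2})$. The first condition of (4.1) holds for large $j$ because $H=j^2$. The left side of the second is $O(j^{19/4}2^{-j})$, which is eventually below $\epsilon_j$. The third holds for $j\ge1+\Lambda_J$.

By Lemma 5.1 and (3.2), each gossip output in a probe has conditional bias at most $K\zeta^{j^2}$, which is eventually below $1/(8j)$. By Theorem B.1, the average of the $j^4$ centered outputs exceeds $1/(8j)$ in absolute value with probability at most $2e^{-j^2/128}$. Thus, for large $j$,
$$\mathbb P(\text{epoch }j\text{ is not good})\le2e^{-j^{3/2}}+j^2\big(4Ne^{-j^2/128}+2N\zeta^{j^2}\big).\tag{5.4}$$

In a good epoch, each probe has one of two outcomes. Either all agents accept and $J(\vartheta)>J(\theta)+1/(2j)$, or all reject and $J(\theta)\ge J(\vartheta)-3/(2j)$. In particular, $J(\theta(t))$ does not decrease during a good epoch.

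**Step 2.** Every time $t$ in epoch $j+1$ is of order $j^34^j$, so $\epsilon_j\le\epsilon(t)$ for large $j$. Fix a deterministic $j_0$ such that, for all $j\ge j_0$, this inequality and (5.4) hold, and
$$\frac3{2j}\le\frac\eta2,\qquad(\epsilon_j/c)^{1/\alpha}<\frac1{2(j+1)} .\tag{5.5}$$

The set $\mathcal U=\{\theta\in\Theta:J(\theta)>J^*-\eta/2\}$ has relative volume $p_0>0$. Let $j_1$ be the least $j\ge j_0$ such that all epochs from $j$ onward are good and some candidate of epoch $j$ lies in $\mathcal U$. By (5.4),
$$\mathbb P(j_1>j)\le(1-p_0)^{j^2}+\sum_{l\ge j}\mathbb P(\text{epoch }l\text{ is not good})=O(e^{-j^{3/2}}).$$
Let $T_0$ be the end of epoch $j_1$. Since $T_0=O(j_1^34^{j_1})$, all its moments are finite.

**Step 3.** After the candidate in $\mathcal U$ has been probed, $J(\theta(t))\ge J^*-\eta$ forever, whether or not it was accepted. For $j\ge j_1$ we have $\operatorname{res}(\theta^{(j)})\le\epsilon_j$, so (4.3) gives
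$$u_j:=J^*-J(\theta^{(j)})\le(\epsilon_j/c)^{1/\alpha}.$$
With monotonicity, this proves the first two rates.

By (5.5), no candidate is accepted after $T_0$, since acceptance would raise $J$ above $J^*$. Every later move is therefore an ascent step. By Lemma A.2 with $V=\{J^*\}$, the total length of the moves after epoch $j\ge j_1$ is at most
$$(1+3/c)\int_0^{u_j}u^{-\alpha}\,du=\frac{1+3/c}{1-\alpha}\,u_j^{1-\alpha}.$$
Hence $\theta(t)$ converges, its limit is a maximizer, and the third rate holds.

Finally, consider epoch $j+1>j_1$. The residual is at most $\epsilon_j$ until the first move, and at most $\epsilon_{j+1}$ after halting. Each block in between plays the endpoint of a step of length $1/M$. By (2.1), the residuals of those blocks sum to at most $3Mu_j=O(M\epsilon_j)$. The epoch thus contributes $O(j^34^j\epsilon_j)=O(j^82^j)$ to $\sum_{t'}\operatorname{res}(\theta(t'))$. Summing over epochs gives $O(t\epsilon(t))$. $\square$

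### 5.3 Proof of Theorem 4.5

Let $\Theta=[-1,1]$ and
$$\pi_\theta=\tfrac18\big(2+\theta,\ 2-\theta,\ 2-\theta^p/p,\ 2+\theta^p/p\big).$$
For $z\in[-1/8,1/8]$, give the four actions Bernoulli rewards with means $\frac12+z,\frac12,1,0$. Then
$$J(\theta)=\tfrac18\big(4+2z+z\theta-\theta^p/p\big),\qquad\operatorname{res}(\theta)=\tfrac18|z-\theta^{p-1}|,\qquad(\theta^*)^{p-1}=z .$$
The formula for the residual holds at the endpoints too, since the gradient points inward there. As $p-1$ is odd, $|a^{p-1}-b^{p-1}|\ge2^{2-p}|a-b|^{p-1}$ for all real $a,b$. Hence $|\theta-\theta^*|\le16\operatorname{res}(\theta)^{1/(p-1)}$. Concavity gives $J^*-J(\theta)\le16\operatorname{res}(\theta)^{1/\alpha}$, which implies (4.3) with $c=1/16$.

Take $z=\pm z_0$ with $z_0=1/(8\sqrt T)$. Each step contributes at most $2z_0\log\frac{1+2z_0}{1-2z_0}\le11z_0^2$ to the Kullback–Leibler divergence between the two laws of the interaction. By Pinsker's inequality, their total variation distance is at most $\sqrt{11/128}<1/3$. For one of the two signs, therefore, $z\hat\theta\le0$ with probability at least $1/3$. On this event,
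$$\operatorname{res}(\hat\theta)\ge z_0/8,\qquad J^*-J(\hat\theta)\ge J^*-J(0)=\tfrac\alpha8z_0^{1/\alpha},\qquad|\hat\theta-\theta^*|\ge z_0^{(1-\alpha)/\alpha}.$$
Substituting $z_0$ gives the three bounds. $\square$

## 6 Conclusions

With analytic policies, networked agents that exchange one scalar per step can converge almost surely to a single optimal parameter at near-minimax rates. The argument charges samples to the length of an ascent path and then bounds that length. It remains open to determine the exact logarithmic factors and to treat nonsmooth policies such as ReLU networks.

## A Proof of the Length Bounds

**Lemma A.1.** *If $k=\infty$, there are a finite set $V\subset[0,1]$ and constants $c>0$, $\alpha\in[1/2,1)$ such that $\operatorname{res}(\theta)\ge c\operatorname{dist}(J(\theta),V)^\alpha$ on $\Theta$. In particular, (4.3) holds for some $\eta>0$.*

*Proof.* By (3.2), the Taylor series of $J$ at points of $\Theta$ converge on balls of a common radius and represent $J$ on $\Theta$. Since $\Theta$ is convex with nonempty interior, the series agree on overlaps of the balls of half that radius. So $J$ extends analytically to a neighborhood of $\Theta$.

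Apply Theorem B.2 to the function equal to $-J$ on $\Theta$ and to $+\infty$ elsewhere. Its subdifferential is $-\nabla J+\mathrm{Nor}$. Each stationary point $\theta'$ thus has a neighborhood on which $\operatorname{res}\ge c'|J-J(\theta')|^{\alpha'}$, with $c'>0$ and $\alpha'\in[1/2,1)$.

Cover the compact stationary set by finitely many such neighborhoods. Let $V$ consist of the values of $J$ at their centers, and let $\alpha$ be the largest exponent. Outside these neighborhoods, $\operatorname{res}$ is bounded away from zero by lower semicontinuity. Since $0\le J\le1$, the inequality follows. Maximizers are stationary, so $J^*\in V$, and (4.3) holds for small $\eta$. $\square$

The usual length argument uses the gradient at the start of a step. The next lemma uses the residual at its end, which is what (5.3) controls.

**Lemma A.2.** *Let $V$ be finite, $w(u)=\operatorname{dist}(u,V)$ and $\alpha\in[1/2,1)$. If an $\epsilon$-ascent step $\theta\to\theta'$ satisfies $\operatorname{res}(\theta')\ge c\,w(J(\theta'))^\alpha$, then*
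$$|\theta'-\theta|\le(1+3/c)\int_{J(\theta)}^{J(\theta')}w(u)^{-\alpha}\,du .$$

*Proof.* Let $\ell=|\theta'-\theta|$, which we may assume positive, and $\Delta=J(\theta')-J(\theta)\le1$. By (2.1), $\ell\,w(J(\theta'))^\alpha\le3\Delta/c$ and $\ell^2\le\ell\epsilon/3\le\Delta$. The latter gives $\ell\Delta^\alpha\le\Delta$. For $u\in[J(\theta),J(\theta')]$ it follows that
$$w(u)^\alpha\le w(J(\theta'))^\alpha+\Delta^\alpha\le(1+3/c)\Delta/\ell .$$
Take reciprocals and integrate. $\square$

The last lemma is a constrained version of Yomdin's theorem for polynomials.

**Lemma A.3.** *There is $\nu=\nu(\Theta)$ with the following property. Let $f$ be a polynomial of degree at most $D$, where $D\ge2$. Let $Q$ be a closed coordinate cube of side $r$, let $\gamma>0$, and put*
$$X=\{\theta\in\Theta\cap Q:\operatorname{dist}(\nabla f(\theta),\mathrm{Nor}(\theta))\le\gamma\}.$$
*Then $f(X)$ is covered by $D^\nu$ intervals of length $m\gamma r$.*

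*Proof.* The set $X$ is compact and semialgebraic. For $u\in f(X)$, let $\sigma(u)$ be the lexicographically least point of $X\cap f^{-1}(u)$. Call $u\in f(X)$ *regular* if, on some open interval around it, $\sigma$ is defined and continuous and each coordinate is constant or strictly monotone.

By Theorem B.3(a), the set $E$ of nonregular points is finite. It is defined by a first-order formula whose numbers of variables and polynomials depend only on $\Theta$, and whose degrees are $O(D)$. By Theorem B.3(b), it has at most $D^\nu/2$ points for a suitable $\nu$.

The rest of $f(X)$ consists of at most $D^\nu/2$ open intervals, with endpoints in $E$. On each, the coordinates of $\sigma$ are monotone, so $\sigma$ has length at most $mr$. Wherever $\sigma$ is differentiable, $\sigma'(u)$ is orthogonal to every $n\in\mathrm{Nor}(\sigma(u))$, because $\langle n,\sigma(\cdot)\rangle$ has a maximum at $u$. Differentiating $f(\sigma(u))=u$ then gives $1\le\gamma\|\sigma'(u)\|$ almost everywhere. So the interval has length at most $m\gamma r$. $\square$

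### A.1 Proof of Proposition 4.3

Part (i) follows by summing (2.1), since $0\le J\le1$. For (iv), Lemmas A.1 and A.2 give
$$\Lambda(\epsilon)\le(1+3/c)\int_0^1w(u)^{-\alpha}\,du\le\frac{2(1+3/c)\,\#V}{1-\alpha}.$$

For (ii), define $r\le1$ by $kL(L\sqrt m\,r)^{k-1}=\epsilon$. Then $r^{-1}\le2\sqrt m\,L^{3/2}\epsilon^{-1/(k-1)}$, so $\Theta$ is covered by at most $K_\Theta\epsilon^{-m/(k-1)}$ cubes of side $r$. For each cube $Q$, let $f$ be the Taylor polynomial of $J$ of degree $k-1$ at a point of $\Theta\cap Q$. By (3.2), on $\Theta\cap Q$ we have
$$\|\nabla J-\nabla f\|\le\epsilon,\qquad|J-f|\le\sqrt m\,\epsilon .$$

Let $\gamma\ge\epsilon$. If $\operatorname{res}(\theta)\le\gamma$, then $\operatorname{dist}(\nabla f(\theta),\mathrm{Nor}(\theta))\le2\sqrt N\gamma$. By Lemma A.3, the set $\{J(\theta):\operatorname{res}(\theta)\le\gamma\}$ is covered by $K_\Theta k^\nu\epsilon^{-m/(k-1)}$ intervals of length $4m\sqrt N\gamma$.

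Now take a sequence of $\epsilon$-ascent steps. Consider those whose endpoint $\theta'$ has $\max\{\operatorname{res}(\theta'),\epsilon\}\in(\gamma/2,\gamma]$ and has $J(\theta')$ in a given covering interval. The first has length at most $1$. Since $J$ is nondecreasing along the sequence, each later one starts and ends with its value in that interval. Each raises $J$ by at least $\gamma/6$ times its length, so their total length is at most $24m\sqrt N$.

Sum over the intervals and over $\gamma=2^l\epsilon$ for $0\le l\le\lceil\log_2(1/\epsilon)\rceil$. The remaining steps have $\operatorname{res}(\theta')>1$ and total length at most $3$. After enlarging $K_\Theta$, this proves (ii), with $K_\Theta$ independent of $k$.

For (iii), apply (ii) with the finite order $k=3+\lceil\log(1/\epsilon)\rceil$, for which $\epsilon^{-m/(k-1)}\le e^m$, and enlarge $K_\Theta$ once more. $\square$

## B Technical Background

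**Theorem B.1** (Pinelis, 1994, Theorem 3.5). *Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space, with $\|X_l\|\le b_l$ for constants $b_l$. Then, for $x>0$,*
$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lb_l^2}\Big).$$

**Theorem B.2** (Bolte et al., 2007, Theorem 3.1). *Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on that domain. If $0\in\partial f(a)$, there are $c>0$ and $\alpha\in(0,1)$ such that $\operatorname{dist}(0,\partial f(x))\ge c|f(x)-f(a)|^\alpha$ for all $x$ in the domain near $a$.*

**Theorem B.3.** *(a)* (van den Dries, 1998, Chapter 3.) *After removing finitely many points, the domain of a semialgebraic function of one variable is a finite union of open intervals. These can be chosen so that on each the function is continuous and either constant or strictly monotone.*

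*(b)* (Basu et al., 2006, Chapter 14.) *Fix the number of variables and the number of polynomials in a first-order formula over $\mathbb R$, and let the degrees be at most $D$, where $D\ge2$. The formula is equivalent to a quantifier-free one involving $D^{O(1)}$ polynomials of degree $D^{O(1)}$, with exponents independent of the coefficients. In particular, a finite subset of $\mathbb R$ defined by it has $D^{O(1)}$ points.*
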